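# The Chi-squared reference prior as a limit of exact maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent observations from a smooth identifiable family with positive definite Fisher information, whose log likelihood derivatives have moments of all orders. Let the parameter range over a compact connected domain in $\mathbb R^d$ with smooth boundary. Let $w_n$ maximize, among all probability measures, the expected Chi-squared distance between prior and posterior at sample size $n$. We prove that $w_n$ converges weakly. The limit is Jeffreys' prior multiplied by $e^{f_*}$, where $f_*$ solves a Neumann problem determined by the third moments of the score. In a natural exponential family the limit is proportional to the fourth root of the determinant of the Fisher information. In general, the limits on different domains are restrictions of one prior if and only if a certain skewness form is exact.

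*Key words and phrases:* Chi-squared distance, expected posterior, reference prior, Neumann problem, Fisher information.

## 1. Introduction and summary

Let $X^n=(X_1,\dots,X_n)$ be an independent sample from a density $p_\theta$, and let $w$ be a prior on a compact set $\Theta\subset\mathbb R^d$. Bernardo (1979) proposed obtaining a noninformative prior by maximizing the expected distance from prior to posterior and letting $n$ increase. For relative entropy this program has been carried out. Jeffreys' prior is asymptotically optimal (Clarke and Barron (1994)), and the exact maximizers converge to it (Scholl (1998)).

For the Chi-squared distance, the criterion is the integral of the expected posterior:

$$\mathcal C_n(w)=\int_\Theta E_\theta\,w(\theta\mid X^n)\,d\theta-1. \tag{1.1}$$

This motivated the expansions of Clarke and Sun (1997, 1999). For a fixed smooth prior the leading term of the integrand is $(n/4\pi)^{d/2}|I(\theta)|^{1/2}$, where $I$ is the Fisher information. The prior enters only at relative order $1/n$, and Clarke and Sun optimized that term. Ghosh, Mergel and Liu (2011) did so for general one-parameter families and found a prior different from Jeffreys'; see also Ghosh (2011). Liu et al. (2014) treated several parameters.

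These calculations take the limit first and maximize afterwards. They do not show that the maximizers of (1.1) converge, and there are three obstacles to showing it.

* Maximizers need not have densities, and their local masses could vary by factors exponential in $n$.
* The strip of width $n^{-1/2}$ along the boundary contributes more to (1.1) than the term being optimized.
* That term is a Dirichlet integral of $\log w$ and is not concave in $w$, so the minimax arguments used for relative entropy do not apply.

Here we maximize first. Put

$$T_{ijk}=E_\theta[\partial_i\log p_\theta\,\partial_j\log p_\theta\,\partial_k\log p_\theta],\qquad \tau_i=\sum_{j,k}T_{ijk}(I^{-1})_{jk}.$$

Let $f_*$ be the minimizer, unique up to a constant, of

$$\int_\Theta(\partial f+\tfrac14\tau)^tI^{-1}(\partial f+\tfrac14\tau)\,|I|^{1/2}d\theta, \tag{1.2}$$

and define the probability measure

$$w_*(d\theta)\propto e^{f_*(\theta)}|I(\theta)|^{1/2}d\theta. \tag{1.3}$$

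Our main result, Theorem 3.1, is that every sequence of exact maximizers converges weakly to $w_*$. It holds in every dimension, for discrete or continuous data, under the smoothness, moment and compactness conditions (C1)–(C3) below. When $\tau$ is a gradient, $\partial f_*=-\tau/4$, and for $d=1$ this is the formula of Ghosh, Mergel and Liu. Otherwise that equation has no solution, and the limit depends on the shape of $\Theta$.

The proof rests on an identity for Gaussian kernels, (2.7), which is a quantitative form of an inequality of Friedland and Karlin (1975). It also borrows three devices from elliptic regularity theory: the level set iteration of De Giorgi (1957), hole filling, and compactness arguments in the manner of Avellaneda and Lin (1987).

In Section 2 we show that the local mass of a maximizer cannot vary abruptly. In Section 3 we use this to identify the limit. Section 4 gives implications, and the longer proofs are in two appendices.

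## 2. Asymptotic bounds for a maximizing prior

### 2.1 Notation

We assume the following throughout.

**(C1)** The set $U\subset\mathbb R^d$ is open. The $p_\theta$, $\theta\in U$, are strictly positive densities with respect to a $\sigma$-finite measure $\mu$, and are $C^\infty$ in $\theta$. For each compact $K\subset U$, multi-index $\alpha\neq0$ and $j\ge1$,
$$\sup_{\theta\in K}E_\theta\sup_{\theta'\in K}|\partial^\alpha\log p_{\theta'}(X_1)|^j<\infty.$$

**(C2)** Distinct parameters give distinct distributions, and $I(\theta)$ is positive definite.

**(C3)** The set $\Theta\subset U$ is a compact connected $d$-dimensional domain with $C^\infty$ boundary.

By (C1) and Sobolev's inequality, local suprema of $p_\theta$ and its derivatives are integrable, and we may differentiate under expectations. Write $w(g)=\int g\,dw$, and let $p^{(n)}_\theta$ be the product density. For any nonzero finite measure $w$ on $\Theta$, the criterion is

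$$\mathcal C_n(w)=\int\frac{w\big((p^{(n)})^2\big)}{w(p^{(n)})}\,d\mu^n-1. \tag{2.1}$$

It is weakly continuous by dominated convergence, so a maximizing probability measure exists. We call any such measure a *maximizer*. Multiplying $w$ by a constant does not change (2.1), so competitors need not be normalized. Put $\mathcal T=(4\pi)^{d/2}(1+\mathcal C_n)$ and $\varepsilon=n^{-1/2}$.

Fix a compact connected smooth domain $\Omega\subset U$ containing $\Theta$ in its interior. **We give $\Omega$ the Riemannian metric $nI$.** The distance $\rho$, balls $B(x,R)$, operators $\nabla,\Delta$ and volume $\lambda$ refer to this metric, so $\Theta$ has diameter of order $1/\varepsilon$. We write $dx=\lambda(dx)$ and $|A|=\lambda(A)$.

The letters $x,y,\theta$ denote points of $\Omega$. The depth $\operatorname{dep}(x)$ is the signed distance to $\partial\Theta$, positive inside. Components of $T$ and $\tau$ are taken in frames orthonormal for $I$, so they are of order one. Constants $c,C$ do not depend on $n$ or on the maximizer, and $n$ is always large.

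### 2.2 A local form of the criterion

When $x$ is the true parameter, write the likelihood ratio as

$$k(\theta)=p^{(n)}_\theta/p^{(n)}_x=e^{-K_x(\theta)+G(\theta)},\qquad K_x(\theta)=nE_x\log(p_x/p_\theta).$$

With $\rho=\rho(x,\theta)$, conditions (C1) and (C2) give

$$c\rho^2\le K_x(\theta)\le C\rho^2,\qquad|\nabla_xK|+|\nabla_\theta K|\le C\rho,\qquad|\nabla_\theta^2K|\le C. \tag{2.2}$$

By the Sobolev and Rosenthal inequalities,

$$G(x)=0,\qquad\sup_\Omega|\nabla^jG|\le S\varepsilon^{j-1}\quad(j=1,2,3), \tag{2.3}$$

where $S\ge1$ has moments of all orders, bounded uniformly in $x$ and $n$. Inserting $1=\int p_x^{(n)}dx/\lambda(p^{(n)})$ in (2.1) gives

$$\mathcal T(w)=\int_\Omega\bar\Gamma_w(x)\,dx,\qquad\bar\Gamma_w(x)=E_x\Gamma_w(k),\qquad\Gamma_w(k)=\frac{(4\pi)^{d/2}w(k^2)}{w(k)\lambda(k)}. \tag{2.4}$$

The maximum of $k$ is at least 1. It is attained within $CS$ of $x$, where $|\nabla\log k|\le CS$. Hence $\lambda(k)\ge cS^{-d}\sup k$, and for every $w$,

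$$\Gamma_w(k)\le CS^d\min(1,\sup\nolimits_\Theta k). \tag{2.5}$$

Next we introduce the Gaussian counterpart of $\Gamma_w$. Let $\varphi_t(x,y)=(2\pi t)^{-d/2}e^{-\rho(x,y)^2/2t}$, and let $\varphi_t(z)$ be the corresponding Euclidean density. Define

$$a(x)=w(\varphi_{1/2}(x,\cdot)),\qquad b(x)=w(\varphi_{3/4}(x,\cdot)),\qquad m(x)=w(\varphi_1(x,\cdot)),\qquad V=a/m,$$

$$q=\varphi_{1/4}(x,y),\qquad s=\frac{b(y)}{m(x)},\qquad\kappa=q\,\frac{a(x)}{b(y)}=\frac{qV(x)}s.$$

Note that $V\le2^{d/2}$. In Euclidean space the convolution rule for Gaussians gives

$$\int\kappa\,dx=1,\qquad\int\kappa s\,dy=\int\kappa s^2\,dy=V(x). \tag{2.6}$$

Therefore

$$V(x)+D(x)=\int\kappa\,dy,\qquad\text{where }D(x)=\int\kappa(1-s)^2dy\ge0. \tag{2.7}$$

Thus $V$ equals $1-D$ on average, and $D$ measures the loss caused by nonuniformity of $w$. We also have

$$\int(x-y)\kappa\,dx=\frac{\nabla b(y)}{4b(y)},\qquad\int(x-y)(x-y)^t\kappa\,dx=\frac{\mathrm{Id}}4+\frac{\nabla^2b(y)}{16b(y)}. \tag{2.8}$$

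In normal coordinates on $\Omega$ we have $\rho(y,z)^2=|y-z|^2+O(\varepsilon^2(|y|+|z|)^4)$, and the volume density is $1+O(\varepsilon^2|z|^2)$. So these identities persist with errors of order $\varepsilon^2$.

We use one result on sums. Let $Z$ be $\varepsilon$ times a sum of $n$ independent copies of a centered vector with bounded moments of all orders and third moments $\gamma_{ijk}$. Let $Z_0$ be normal with the same covariance. If $g$ and its first six derivatives are bounded by $M(1+|z|)^C$, then

$$Eg(Z)=Eg(Z_0)+\frac\varepsilon6\sum\gamma_{ijk}E\,\partial_{ijk}g(Z_0)+O(M\varepsilon^2). \tag{2.9}$$

This follows from Lindeberg's replacement argument and needs no continuity of the distribution; see Götze and Hipp (1978).

### 2.3 Bounds on the local mass

Let $F(x)=\log w(e^{-K_x})$.

**Theorem 2.1.** *Assume (C1)–(C3). There is $R_0$ such that, for all large $n$, every maximizer satisfies*

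$$|F(x)-F(y)|\le\max\{R_0,\rho(x,y)\}^{3/5},\qquad x,y\in\Theta. \tag{2.10}$$

**Proof.** See Appendix A. □

Call a measure $w$ on $\Theta$ *tame* if, for a constant $C_0$ independent of $n$,

$$0<w(B(x,C_0))\le C_0e^{C_0\rho(x,y)}\,w(B(y,C_0)),\qquad x,y\in\Theta.$$

We always have $w(B(\theta,1))\le Ce^{F(\theta)}$. Under (2.10), a ball $B(x,C_0)$ of large fixed radius therefore carries at least half of $w(e^{-K_x})$, and so $w(B(x,C_0))\asymp e^{F(x)}$. Thus maximizers are tame.

## 3. The limit of the maximizing priors

For tame $w$ put $f=\log m$. At a point $x$, let $\langle\cdot\rangle_t$ denote the mean under the measure proportional to $\varphi_t(x,\theta)w(d\theta)$. Polynomials are evaluated at the normal coordinate $z$ of $\theta$ at $x$.

On $\Theta$, tameness gives $a\asymp b\asymp m\asymp e^F$. On $\Omega$ it gives

$$\langle|z|^j\rangle_t\le C_j(1+\rho(x,\Theta))^j,\qquad|\nabla f|\le C(1+\rho(x,\Theta)),\qquad V\le Ce^{-\rho(x,\Theta)^2/2}. \tag{3.1}$$

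Contributions from outside the normal chart are exponentially small in $n$ and will be ignored. Define

$$\Pi(z)=\tfrac1{12}T[z,z,z]-\tfrac14\tau\cdot z,\qquad J_w=V\{1+\varepsilon(2\langle\Pi\rangle_{1/2}-\langle\Pi\rangle_1)\}.$$

The first proposition expands the criterion without assuming that the prior has a density.

**Proposition 3.1.** *Let $w$ be tame, $x_0\in\Theta$ and $1\le R\le C/\varepsilon$.*

*(a) If $w'$ is tame and agrees with $w$ outside $B(x_0,R)$, then*
$$\mathcal T(w')-\mathcal T(w)=\int(J_{w'}-J_w)+O(\varepsilon^2R^d+\varepsilon^{3/2}R^{d-1}+R^{-2}).$$
*In particular the error is $O(R^{d-2})$.*

*(b) If $\psi$ is supported in $B(x_0,R)$ and $|\psi|+R|\nabla\psi|\le C$, then the derivatives at $t=0$ of $\mathcal T(e^{t\psi}w)$ and $\int J_{e^{t\psi}w}$ differ by $O(R^{d-3})$.*

Let $h(x,R)$ be the standard deviation of $f$ under normalized volume on $B(x,R)\cap\Theta$, and let $h=\sup_{x\in\Theta,R>0}h(x,R)$. The next two propositions say that a maximizer is locally almost uniform in the interior, and almost uniform in the tangential directions near the boundary.

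**Proposition 3.2.** *There is $\gamma>0$ with the following property. If $w$ is a maximizer, $R\ge1$ and $B(x,20R)\subset\Theta$, then for every polynomial $P$ and $t\in\{\frac12,1\}$,*

$$\operatorname*{avg}_{B(x,R)}|\nabla f|^2\le\frac{C(1+h)^2}{R^2},\qquad\operatorname*{avg}_{B(x,R)}\Big(|V-1|^2+\Big|\langle P\rangle_t-\int P\varphi_t\,dz\Big|^2\Big)\le C_PR^{-2\gamma}.$$

**Proposition 3.3.** *Take a sequence of maximizers along which $h$ is bounded. Let $x_n\in\Theta$ and $R_n\to\infty$ with $R_n\le C/\varepsilon$. Let $\nabla'$ be the gradient along the level sets of the depth. Then for every fixed $\ell_0$,*

$$\int_{B(x_n,R_n)\cap\{|\operatorname{dep}|\le\ell_0\}}|\nabla'f|^2=o(R_n^{d-1}).$$

**Proofs.** See Appendix B. □

**Theorem 3.1.** *Assume (C1)–(C3). For each $n$ let $w_n$ maximize $\mathcal C_n$ over all probability measures on $\Theta$. Then $w_n$ converges weakly to the prior $w_*$ of (1.3).*

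**Proof.** We argue along subsequences, so we may suppose that $h$ is either bounded or tends to infinity.

*Step 1: an equation at every large scale.* Let $R=R_n\to\infty$ with $R\le C/\varepsilon$. Let $\psi$ be supported in a ball of radius $CR$, with $|\nabla^j\psi|\le CR^{-j}$ for $j\le3$ and with zero normal derivative on $\partial\Theta$. We claim that

$$\int_\Theta f\,\Delta\psi=\frac\varepsilon4\int_\Theta\tau\cdot\nabla\psi+o\big((1+h)R^{d-2}\big). \tag{3.2}$$

The derivative of $J_{e^{t\psi}w}$ at zero is

$$\dot J=J_w\,(\langle\psi\rangle_{1/2}-\langle\psi\rangle_1)+\varepsilon V\{2\operatorname{Cov}_{1/2}(\Pi,\psi)-\operatorname{Cov}_1(\Pi,\psi)\}.$$

By maximality and Proposition 3.1(b), $\int\dot J=O(R^{d-3})$.

Expand $\psi$ to second order. We have $\langle z\rangle_1=\nabla f$ and $\langle z\rangle_{1/2}=\frac12\nabla\log a$. So the linear term of $V(\langle\psi\rangle_{1/2}-\langle\psi\rangle_1)$ is $\frac12(\nabla V-V\nabla f)\cdot\nabla\psi$. Integrate the part containing $\nabla V$ by parts.

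All terms other than $V\nabla f\cdot\nabla\psi$ are now $O(R^{-2})$ pointwise. By Proposition 3.2 and (3.1), in those terms we may replace $V$ by $1_\Theta$ and the moments by their Gaussian values, at a total cost $o(R^{d-2})$. The Gaussian values are

$$\langle\Pi\rangle_t=0,\qquad\operatorname{Cov}_1(\Pi,z)=0,\qquad\operatorname{Cov}_{1/2}(\Pi,z)=\tfrac1{16}\tau-\tfrac18\tau=-\tfrac1{16}\tau.$$

The terms in $\nabla^2\psi$ add up to $-\frac34\int_\Theta\Delta\psi=0$. Hence

$$\int_\Omega V\nabla f\cdot\nabla\psi+\frac\varepsilon4\int_\Theta\tau\cdot\nabla\psi=o(R^{d-2}).$$

Since $\int_\Theta\nabla f\cdot\nabla\psi=-\int_\Theta f\Delta\psi$, it remains to bound $\int(V-1_\Theta)\nabla f\cdot\nabla\psi$. Fix a large $\ell$ and split according to depth.

* Cover the layer $2^j\le\operatorname{dep}\le2^{j+1}$, for $\ell/2\le2^j\le R$, by balls of radius $2^j/20$. Cover the deeper points by balls of radius $R/20$. By Proposition 3.2 and the Cauchy–Schwarz inequality, depths above $\ell$ contribute $O(\ell^{-\gamma}(1+h)R^{d-2})$.
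* By (3.1), depths below $-\ell$ contribute $O(e^{-\ell}R^{d-2})$.
* The strip $|\operatorname{dep}|\le\ell$ contributes at most $C_\ell R^{d-2}$, which is enough if $h\to\infty$. If $h$ is bounded, it contributes $o(R^{d-2})$ by Proposition 3.3, because the normal derivative of $\psi$ is $O(\ell R^{-2})$ there.

Letting $n$ and then $\ell$ increase proves (3.2).

*Step 2: rescaling.* Let $x_n\in\Theta$ and let $R$ be as in Step 1. Divide distances by $R$. Let $u_n$ be $f/(1+h)$ minus its mean over $B(x_n,R)\cap\Theta$. Along a subsequence the domains converge to $\mathbb R^d$, to a half-space, or to $\Theta$ with a multiple of the Fisher metric. In the half-space case we use the depth as one coordinate, so that test functions keep their boundary condition.

The $u_n$ have bounded mean oscillation. By the inequality of John and Nirenberg (1961) they are locally bounded in $L^4$ up to the boundary. By Proposition 3.2 they are locally bounded in $H^1$ in the interior. So a subsequence converges in $L^2$, locally up to the boundary, to a function $u$ of bounded mean oscillation.

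Suppose that $h\to\infty$ or $\varepsilon R\to0$. Then (3.2) gives $\int u\Delta\psi=0$ for all test functions with zero normal derivative. On $\Theta$ this makes $u$ constant, since every smooth function of mean zero has the form $\Delta\psi$. In the other cases $u$, or its even reflection, is harmonic on $\mathbb R^d$ with at most logarithmic growth, so it is again constant. Its mean on the unit ball is zero, so $u=0$. Thus

$$h(x_n,R)=o(1+h)\qquad\text{if }h\to\infty\text{ or }\varepsilon R\to0. \tag{3.3}$$

If $h\to\infty$, choose balls with $h(x_n,R)\ge h/2$. Their radii tend to infinity because $f$ is Lipschitz, and this contradicts (3.3). Hence $h$ is bounded.

Now take $R=1/\varepsilon$ and let $\bar f$ be the mean of $f$ on $\Theta$. The same compactness argument shows that every $L^2$ limit $u$ of $f-\bar f$ satisfies $\int u\Delta\psi=\frac14\int\tau\cdot\nabla\psi$ in the Fisher metric. The minimizer $f_*$ of (1.2) satisfies the same equations. So, when $f_*$ is given mean zero,

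$$f-\bar f\to f_*\quad\text{in }L^2(\Theta,|I|^{1/2}d\theta). \tag{3.4}$$

*Step 3: no concentration of mass.* Let $\alpha>0$. By (3.3) there are $R_1,c_1$ such that $h(x,R)\le\alpha$ whenever $R_1\le R\le c_1/\varepsilon$. Let $\tilde f(x)$ be the mean of $f$ over $B(x,R_1)\cap\Theta$. Then $|\tilde f-f|\le CR_1$, and $\tilde f$ has mean oscillation at most $C\alpha$ on all balls of radius at most $c_1/2\varepsilon$.

For small $\alpha$, the John–Nirenberg inequality on a bounded number of balls shows that $e^{f-\bar f}$ is bounded in $L^2(\Theta,|I|^{1/2}d\theta)$. With (3.4), it follows that $e^{-\bar f}m\to e^{f_*}$ in $L^1$. Tameness and the $L^2$ bound also give

$$\int_{\Omega\setminus\Theta}m\le C\int_\Theta e^{-\operatorname{dep}}m=o\Big(\int_\Theta m\Big).$$

Finally, $w_n(g)=\int_\Omega gm+o(1)$ for every fixed continuous $g$. Hence $w_n(g)\to w_*(g)$. □

## 4. Implications of the results

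For any fixed data the likelihood is positive and continuous on $\Theta$. So Theorem 3.1 also gives weak convergence of the posteriors formed from $w_n$ to the posterior formed from $w_*$.

### 4.1 Families in which the limit is explicit

**Corollary 4.1.** *Assume (C1)–(C3). If $\tau=\partial\omega$ for a function $\omega$ on $\Theta$, the maximizers converge weakly to the prior proportional to $e^{-\omega/4}|I|^{1/2}$. For a minimal natural exponential family, with $\Theta$ in the interior of the natural parameter space, the limit is proportional to $|I(\theta)|^{1/4}$.*

**Proof.** The integral (1.2) vanishes at $f=-\omega/4$. In a minimal natural exponential family (C1) and (C2) hold and $T_{ijk}=\partial_iI_{jk}$, so $\tau=\partial\log|I|$. □

The prior in the corollary is the $\frac12$-parallel prior of Takeuchi and Amari (2005). When $d=1$ the corollary always applies and gives $(\log w_*)'=(2I'-T)/4I$, which is the prior of Ghosh, Mergel and Liu (2011). For Bernoulli trials on a compact subinterval of $(0,1)$, the limit is proportional to $\{p(1-p)\}^{-3/4}$. For the normal family with unknown mean and standard deviation $\sigma$, it is proportional to $\sigma^{-7/2}$ in those coordinates.

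### 4.2 Dependence on the parameter set

Jeffreys' prior on a smaller set is the restriction of Jeffreys' prior on a larger one. The Chi-squared limit need not have this property.

**Corollary 4.2.** *Assume (C1) and (C2). There is a measure on $U$ whose normalized restriction to every $\Theta$ satisfying (C3) is the limit of the maximizers on $\Theta$ if and only if $\tau$ is a gradient on $U$.*

**Proof.** Sufficiency is Corollary 4.1. Conversely, such a measure has a density $e^f|I|^{1/2}$ with $f$ smooth. The natural boundary condition of (1.2) says that $I^{-1}(\partial f+\tau/4)$ is tangent to the boundary of every closed ball in $U$. Every point and every normal direction occur for some ball, so $\partial f+\tau/4=0$. □

For an example, let each observation consist of a $\mathrm{Normal}(\theta,\mathrm{Id}_2)$ vector and an independent Poisson variable with mean $\nu=\theta_1\theta_2$, where $\theta_1,\theta_2>0$. Then $I=\mathrm{Id}+\partial\nu\,\partial\nu^t/\nu$ and $T=(\partial\nu)^{\otimes3}/\nu^2$. Hence

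$$\tau=\frac{|\theta|^2\,\partial\nu}{\nu(\nu+|\theta|^2)},\qquad\partial_1\tau_2-\partial_2\tau_1=\frac{2(\theta_1^2-\theta_2^2)}{(\nu+|\theta|^2)^2}.$$

So $\tau$ is not a gradient on any open set. The maximizers still converge on every domain satisfying (C3), but the limits are not restrictions of a common prior.

## Appendix A: Proofs from Section 2

We prove Theorem 2.1 by contradiction. The idea is that a peak of $F$ could be cut off, or a hole filled in, with a gain in the criterion.

### A.1 Choice of scale

For a maximizer $w$, let $R\ge1$ be the least value of $R_0$ for which (2.10) holds. Suppose that $R\to\infty$ along a sequence with $n\to\infty$. By minimality there are $x_1,x_2\in\Theta$ with $\rho(x_1,x_2)\le R$ and $|F(x_1)-F(x_2)|=R^{3/5}$. After passing to a subsequence there are two cases.

*Case I: $\varepsilon R\to0$.* Put $H=R^{3/5}$ and $\sigma=R^{-4/5}$.

*Case II: $\varepsilon R\ge c$.* Redefine $R=1/\varepsilon$, and put $H=\max_\Theta F-\min_\Theta F$ and $\sigma=R^{-9/10}$.

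In both cases

$$\varepsilon\le1/R,\qquad cR^{3/5}\le H\le CR^2,\qquad|F(x)-F(y)|\le H\{1+\rho(x,y)/R\}\quad\text{on }\Theta. \tag{A.1}$$

Let $L=\sqrt H$ and $r=R^\eta$, where $\eta>0$ is small. Let $\Theta^\pm=\{\operatorname{dep}\ge\mp r^2\}$. We write $A\lesssim B$ if $A\le R^{C\eta}B$ for large $R$, with $C$ depending only on $d$. We write $A=O^*(B)$ if $|A|\lesssim B$. A quantity is *negligible* if it is smaller than every power of $1/R$.

We compare $F$ with a function $\Phi$. In Case II, $\Phi$ is a constant, a median of $F$ on $\Theta^-$. In Case I, fix $M\ge1$ and let $\Phi$ solve

$$\Phi-(MR)^2\Delta\Phi=F\quad\text{on }\Theta$$

with zero normal derivative. Then

$$|\Phi-F|\le C_MH,\qquad|\nabla\Phi|\le C(MR)^{-2/5}\le C\sqrt\sigma,\qquad|\nabla^2\Phi|\le1/R, \tag{A.2}$$

with $C$ independent of $M$.

To see this, divide distances by $MR$ and functions by $(MR)^{3/5}$. The domain then has uniformly bounded geometry, and the resolvent is a probability kernel with exponential tails. This gives the first bound, and the local $W^{2,p}$ estimate gives the second. We show below that $F$ is $CL$-Lipschitz, so the rescaled $F$ has local $C^{1/4}$ seminorm at most $C_MR^{1/4}$. Schauder's estimate then gives $|\nabla^2\Phi|\le C_MR^{3/5-2+1/4}$.

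Extend $\Phi$ to $\Theta^+$ by making it constant along outer normals. We shall prove that

$$\sup\nolimits_\Theta|F-\Phi|=o(H). \tag{A.3}$$

In Case II this contradicts the definition of $H$. In Case I it gives $H=|F(x_1)-F(x_2)|\le CM^{-2/5}H+o(H)$, which is false for large $M$.

Call $k=e^{-K_x+G}$ an *ordinary kernel at $x$* if $G$ is any function satisfying (2.3) with $S=\sqrt r$. By (2.5), samples whose kernel is not ordinary contribute negligibly to $\bar\Gamma$, for every prior. For an ordinary kernel, in normal coordinates,

$$\log k(z)=Z\cdot z-\tfrac12|z|^2+O(\varepsilon r^3)\quad(|z|\le5r),\qquad|Z|\le\sqrt r, \tag{A.4}$$

and $k\le e^{-c\rho^2}$ for $\rho\ge r/2$.

On $\Theta^+$ define

$$F_+(\theta)=\inf_k\log\frac{w(k)}{k(\theta)},\qquad F_-(x)=\log w\big(e^{-K_x-r\rho(x,\cdot)}\big),$$

where the infimum is over ordinary kernels at all points of $\Theta^+$. We use $F_+$ to cut peaks and $F_-$ to fill holes.

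By (A.1), a unit ball at distance $\rho$ from $x\in\Theta$ has mass at most $Ce^{F(x)+H+CL\rho}$. So for a suitable $C$, the region $\rho>CL$ contributes at most $e^{F(x)-H}$ to $w(e^{-K_x+r^3\rho})$. By (2.2), $F$ therefore changes by at most $Cr^2L$ between a point of $\Theta^+$ and the nearest point of $\Theta$, and the same bounds hold on $\Theta^+$.

For $k$ ordinary at $x$ and $\rho=\rho(x,\theta)$, these bounds give

$$\log\{w(k)/k(\theta)\}\ge F(\theta)-CH-CL\rho+c\rho^2.$$

So only kernels at points within $CL$ of $\theta$ matter in $F_+(\theta)$, and their logarithms are $CL$-Lipschitz near $\theta$. It follows that $F$ and $F_\pm$ are $CL$-Lipschitz, and that

$$F-CH\le F_+\le F,\qquad w(B(\theta,1/L))\le Ce^{F_+(\theta)}, \tag{A.5}$$

$$F(x)-CrL\le F_-(x)\le\log w(k)\le F(x)+CrL\qquad(k\text{ ordinary at }x). \tag{A.6}$$

### A.2 The local loss

In this appendix the Gaussian quantities of Section 2.2 are truncated. We restrict the kernel $q$ and the kernel defining $a$ to $\rho\le r$, and the kernel defining $m$ to $\rho\le4r$. The kernel defining $b$ is cut off smoothly between $2r$ and $3r$. Put $0/0=0$. Then (2.6) becomes

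$$\int\kappa\,dx\le1+O(1/R),\qquad\int\kappa s\,dy=V+O(1/R),\qquad\int\kappa s^2dy\le V+O(1/R). \tag{A.7}$$

For a kernel $k$ at $x$ let

$$\Gamma^0(k)=\frac{(4\pi)^{d/2}w(k^21_{B(x,r/2)})}{w(k1_{B(x,5r)})\lambda(k)},\qquad\varpi(k)=\frac{w(k1_{B(x,5r)^c})}{w(k)}.$$

The local loss is $\beta=\delta+\delta_1$, where

$$\delta(y)=\Big|1-\int\kappa\,dx\Big|+\int\kappa(1-s)^2dx,\qquad\delta_1(x)=E_x[\Gamma^0\varpi;\,S\le\sqrt r\,].$$

The first part comes from nonuniformity of nearby mass, and the second from the influence of distant mass.

**Lemma A.1.** *Let $A\subset\Theta^-$, and let $\Sigma$ be the set of points within $2r$ of both $A$ and its complement. Then*
$$\int_A(\bar\Gamma_w+\beta)\le|A|+O^*(|\Sigma|+|A|/R).$$

**Proof.** For ordinary $k$, the difference $\Gamma_w-\Gamma^0(1-\varpi)$ is negligible. By (A.4), $\Gamma^0=V^x(Z)+O^*(1/R)$, where

$$V^x(y)=\int_{|z|<r/2}\varphi_{1/2}(y-z)\,w(dz)\Big/\int_{|z|<5r}\varphi_1(y-z)\,w(dz).$$

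This function is bounded, and its $j$th derivatives are $O((r+|y|)^j)$. For $|y|\le r/2$ it is at most $V(y)+O(1/R)$. So (2.9) gives

$$\bar\Gamma_w(x)+\delta_1(x)\le\int_{B(x,r/2)}\varphi_1(x,y)V(y)\,dy+O^*(1/R).$$

By (A.7),

$$V(x)\le\int\kappa(2s-s^2)\,dy+O(1/R),\qquad\int\kappa(2s-s^2)\,dx\le1-\delta(y)+O(1/R).$$

Integrate the last three inequalities over $A$ and use Fubini's theorem. Since $\int\kappa(2s+s^2)dy\le C$, pairs with only one point in $A$ contribute $O(|\Sigma|)$. □

On $\Theta^-$ put $\beta^*(x)=\sigma+\int_{B(x,r^2/2)}\beta$. By (A.7), $\beta^*\lesssim1$. Call $x\in\Theta^-$ *good* if $\beta^*(x)\le r^{-3}$.

**Lemma A.2.** *Let $x$ be good.*

*(a) For a constant $C_2$, $w(B(y,C_2))\asymp b(y)\asymp b(x)$ on $B(x,10r)$. Moreover $|\nabla b|+|\nabla^2b|\lesssim b(x)\sqrt{\beta^*(x)}$ on $B(x,2)$.*

*(b) For $k$ ordinary at $x$, $w(k1_{B(x,5r)})\le e^{Cr}b(x)$. Also $E_x[\varpi;S\le\sqrt r\,]\le C\delta_1(x)$.*

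*(c) $|F_\pm-\log b|\le Cr$ on $B(x,2)$.*

**Proof.** (a) Write $\beta^*=\beta^*(x)$. By the Cauchy–Schwarz inequality,

$$\Big|1-\int q(x',y)V(x')\,dx'\Big|\le\delta(y)+\sqrt{2\delta(y)}.$$

Every unit ball in $B(x,30r)$ contains a point where the right side is at most $\frac12$. As $V$ is bounded, there is $C_1$ such that $\int V\ge c$ over every ball of radius $C_1$ centered in $B(x,20r)$.

Over such a ball, the integral of $V(x')\int q(1-s)^2s^{-1}dy$ is at most $\beta^*$. So the ball contains a point $x'$ with

$$\int q(x',y)(1-s)^2s^{-1}dy\le C\beta^*. \tag{A.8}$$

By Markov's inequality, $b/m(x')=1+O(\sqrt{\beta^*})$ on $B(x',10C_1)$, except on a set with a tenth of the volume of a unit ball. The values $m(x')$ for neighboring balls therefore agree up to a factor $1+O(\sqrt{\beta^*})$. So all of them equal $\Lambda(1+O(r\sqrt{\beta^*}))$ for one number $\Lambda$.

In particular every unit ball in $B(x,20r)$ contains a point where $b\asymp\Lambda$. This bounds the masses of unit balls by $C\Lambda$. That upper bound and the Gaussian tails then force $w(B(y,C_2))\ge c\Lambda$.

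Hence on $B(x,10r)$ we have $b\asymp\Lambda$, and each derivative of $b$ is $O(\Lambda)$. By (A.8), $b/\Lambda-1$ has $L^2$ norm $O(r\sqrt{\beta^*})$ on $B(x,3)$. Interpolating with a derivative of high order bounds its $C^2$ norm by $C_\eta(r\sqrt{\beta^*})^{1-\eta}$. Since $\beta^*\ge1/R$, this proves (a).

(b) Let $k$ be ordinary at $y\in B(x,1)$. By (a) and (A.4), $w(k1_{B(y,5r)})\le e^{Cr}\Lambda$ and $\Gamma^0(k)\ge c$. This gives (b) at each such $y$.

(c) Some $y\in B(x,1)$ has $\delta_1(y)\le Cr^{-3}$. By (b), some ordinary kernel $k$ at $y$ has $\varpi(k)\le\frac12$, and so $w(k)\le e^{Cr}\Lambda$. For $x'\in B(x,2)$ we have

$$k(x')\ge e^{-Cr},\qquad e^{-K_{x'}-r\rho(x',\cdot)}\le e^{Cr}k.$$

Thus $F_\pm(x')\le\log\Lambda+Cr$.

The lower bound for $F_-$ follows from (a). For $F_+$, note that every ordinary kernel has $|\nabla^2\log k|\le C$. So $k\ge ck(x')$ on the half of $B(x',3C_2)$ toward which $\nabla\log k(x')$ points. That half has mass at least $c\Lambda$. □

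### A.3 Cutting peaks and filling holes

Fix a sign, a point $x_0\in\Theta$ and $\alpha\in(0,1)$, and put $W=\alpha H$. Let $\chi$ be a 1-Lipschitz cutoff that equals 1 within distance 1 of the good points and 0 beyond distance 2. Set $u=\chi\log b+(1-\chi)F_\pm$. Then $|u-F_\pm|\le Cr$, and $u$ is $CL$-Lipschitz. For $t\ge0$ define

$$v=\pm(u-\Phi)-R^{-5}\rho(x_0,\cdot),\qquad A_t=\{x\in\Theta^+:v>t\},\qquad A_t^-=A_t\cap\Theta^-,\qquad N(t)=\int_{A_t^-}\beta^*.$$

Since $|u-\Phi|=O(H)$, we have $A_t\subset B(x_0,R^8)$ and $N(0)\le R^{9d}$. Treating good points and other points separately gives

$$|\nabla v|\lesssim L_1\beta^*\ \text{ on }\Theta^-,\qquad\text{where }L_1=L+\sigma^{-1/2}\text{ and }L_1/W\lesssim R^{-3/20}. \tag{A.9}$$

Let $\Sigma_t$ be the set of points within $2r^2$ of both $A_t$ and $\Omega\setminus A_t^-$. All errors will be bounded by

$$\mathcal E(t)=|\Sigma_t|+\int_{A_t^-\setminus A_{t+r^2L}}(\beta+\beta^*)+R^{-1/20}N(t)+R^{-5}.$$

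Note that $|A_t^-|/R\le\mathcal E(t)$.

**Lemma A.3.** $\displaystyle\int_{A_t^-}\beta\le\frac14\int_{A_t^-}|\nabla\Phi|^2+O^*(\mathcal E(t)).$

**Proof.** Put $\Psi=\Phi\pm\{t+R^{-5}\rho(x_0,\cdot)\}$, so that $A_t=\{\pm(u-\Psi)>0\}$ and $|\nabla\Psi|\le1$. Let $\nu$ be the restriction of $e^{\Psi\mp r^3}\lambda$ to $A_t\cap\Theta$. The competitor is

$$w'=w|_{\Theta\setminus A_t}+\nu\quad\text{for the upper sign},\qquad w'=w+\nu\quad\text{for the lower sign}.$$

We use the inequality

$$\Gamma_{w_1+w_2}(k)\ge\Gamma_{w_1}(k)\,\frac{w_1(k)}{w_1(k)+w_2(k)}.$$

The set $\Sigma_t$ contributes $O(|\Sigma_t|)$ to $\mathcal T(w')-\mathcal T(w)$. The remaining points $x$ are of three kinds.

(i) *The distance $\rho_0=\rho(x,x_0)$ exceeds $2R^8$.* This occurs only in Case I. Suppose that $S\le\rho_0^{1/4}$. If $\rho(x,\Theta)\ge\rho_0^{1/2}$, both $\Gamma_w$ and $\Gamma_{w'}$ are exponentially small by (2.5). Otherwise $w(k)\ge e^{F(x_0)-C\rho_0}$, while the altered mass contributes at most $e^{F(x_0)-c\rho_0^2}$. Thus $\bar\Gamma_{w'}-\bar\Gamma_w$ decays faster than every power of $\rho_0$, and its integral is negligible.

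(ii) *We have $\rho_0\le2R^8$ and $\rho(x,A_t)>2r^2$.* We claim that $\Gamma_{w'}(k)\ge\Gamma_w(k)$ for ordinary $k$, up to a negligible error. Outside $\Theta^+$ both sides are negligible, so let $x\in\Theta^+$.

For the upper sign, $\Psi\le F_++Cr$ on $A_t$. The definition of $F_+$ gives $\nu(k)\le|A_t|e^{Cr-r^3}w(k)$. The deleted mass lowers $w(k^2)$ by at most $e^{-cr^4}w(k)$.

For the lower sign, (A.6) gives $w(k)\ge e^{\Psi(x)-Cr}$, while $\nu(k)\le e^{\Psi(x)-cr^4}$. The claim follows in both cases.

(iii) *The ball $B(x,2r^2)$ lies in $A_t^-$.* For ordinary $k$, (A.2), (A.4) and a Gaussian integral give

$$\Gamma_\nu(k)=e^{-|\nabla\Phi(x)|^2/4}+O^*(1/R),\qquad\nu(k)\ge e^{\Psi(x)\mp r^3-Cr}.$$

For the upper sign, (A.5) shows that the retained part of $w$ contributes at most $e^{\Psi(x)-cr^4}$ to $w'(k)$. This is negligible relative to $\nu(k)$.

For the lower sign we must bound the expectation of $w(k)/w'(k)$. If $x\in A_{t+r^2L}$, it is negligible by (A.6). If $x$ is good, it is at most $C\delta_1(x)$ plus a negligible amount, by Lemma A.2(b). If $x$ is not good, it is at most $1\le r^3\beta^*(x)$.

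For either sign we conclude that

$$\int_{A_t^-}\bar\Gamma_{w'}\ge\int_{A_t^-}\big(1-\tfrac14|\nabla\Phi|^2\big)-O^*(\mathcal E(t)).$$

Combine this with (i), (ii), Lemma A.1 and the inequality $\mathcal T(w')\le\mathcal T(w)$. □

In the integral $N(t)$, points of $\Sigma_t$ contribute $O^*(|\Sigma_t|)$. At the other points, the ball defining $\beta^*$ lies in $A_t^-$. So Lemma A.3 and (A.2) give

$$N(t)\lesssim\sigma|A_t^-|+\mathcal E(t). \tag{A.10}$$

**Lemma A.4.** *For $t\ge W$ we have $\sigma|A^-_{t+W}|\lesssim\mathcal E(t)$.*

**Proof.** By (A.5) and (A.6), $\pm(F-\Phi)\ge W/2$ on $A_t$.

In Case II it follows that $A_t^-$ occupies at most half of $\Theta^-$. Poincaré's inequality and (A.9) give

$$W|A^-_{t+W}|\le CR\int_{A_t^-}|\nabla v|\lesssim RL_1N(t).$$

Since $\sigma RL_1/W\lesssim R^{-1/20}$, the lemma follows.

In Case I let $\xi=\Phi(x)-\Phi(y)$. The inequality $(1-s)^2\ge2(1-s)\xi-\xi^2$ gives

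$$\delta(y)\ge\int\kappa(2\xi-\xi^2)\,dx-2\int q\,V(x)\,\xi\,dx. \tag{A.11}$$

Since $\int q\xi\,dy=O^*(1/R)$, the integral of the last term over $y\in A_t^-$ is $O^*(\mathcal E(t))$. We claim that the first term on the right of (A.11) is

$$\tfrac12\nabla\Phi\cdot\nabla u-\tfrac14|\nabla\Phi|^2+O^*(R^{-1/10}\beta^*).$$

At a good point this follows from (2.8), (A.2) and Lemma A.2(a), which also shows that truncation has a negligible effect. At any other point, every term is $O^*(L\sqrt\sigma)=O^*(R^{-1/10})$, and $1\lesssim\beta^*$.

Comparing with Lemma A.3 gives $\int_{A_t^-}\nabla\Phi\cdot\nabla(u-\Phi)\lesssim\mathcal E(t)$. The integrand is bounded and $A_t\setminus A_t^-\subset\Sigma_t$, so we may replace $A_t^-$ by $A_t\cap\Theta$. Integrating by parts,

$$\mathcal E(t)\gtrsim\pm\int_\Theta\nabla\Phi\cdot\nabla(v-t)_+=\int_\Theta\frac{\pm(F-\Phi)}{(MR)^2}(v-t)_+\ge\frac{\alpha^2\sigma}{2M^2}|A^-_{t+W}|.\qquad\square$$

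### A.4 Proof of Theorem 2.1

We first show that, for $t_0\ge2W$,

$$\frac1W\int_{t_0}^{t_0+W}\mathcal E(t)\,dt\lesssim R^{-1/20}N(t_0-2W)+R^{-5}. \tag{A.12}$$

Over a distance $Cr^2$ the function $v$ changes by $O(r^2L)=o(W)$. So the second term of $\mathcal E$ contributes $O^*(L/W)N(t_0-W)$.

A point $x$ of depth at least $5r^2$ belongs to $\Sigma_t$ only when $t$ is in the range of $v$ on $B(x,2r^2)$. By (A.9) and the definition of $\beta^*$, that range has length $O^*(L_1)\int_{B(x,3r^2)}\beta^*$. These points contribute $O^*(L_1/W)N(t_0-W)$.

Every other point of $\Sigma_t$ lies within $4r^2$, along a normal, of $\partial\Theta^-\cap A_{t_0-W}$. Apply the trace inequality

$$\int_{\partial\Theta^-}g\le C\int_{\Theta^-}(|\nabla g|+\varepsilon g)$$

to $g=\min\{1,(v-t_0+2W)_+/W\}$. It bounds the volume of these points by $O^*(L_1/W+\varepsilon/\sigma)N(t_0-2W)$. This proves (A.12).

By (A.10) and Lemma A.4, $N(t+W)\lesssim\mathcal E(t)+\mathcal E(t+W)$ for $t\ge W$. Average over $t$, use (A.12), and take $\eta$ small. We obtain

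$$N(t+4W)\le R^{-1/40}N(t)+R^{-4},\qquad t\ge0.$$

After $j=40(9d+3)$ steps, $N(4jW)\le R^{-2}$. If $v(x_0)>(4j+1)W$, then $A^-_{4jW}$ contains a unit ball. That would give $N(4jW)\ge c\sigma$, which is impossible.

Since $x_0$ and $\alpha$ are arbitrary and the estimates are uniform in $x_0$, we have $F_+\le\Phi+o(H)$ and $F_-\ge\Phi-o(H)$ on $\Theta$. The second inequality gives $F\ge\Phi-o(H)$. The first, with (A.5) and $|\nabla\Phi|\le1$, gives $e^F\le CL^de^{\Phi+o(H)}$. This proves (A.3) and the theorem. □

## Appendix B: Proofs from Section 3

In this appendix the Gaussian kernels are not truncated. A prime on $a,b,m,V,D,D^*$ or $\kappa$ means that the quantity is formed from $w'$.

### B.1 Proof of Proposition 3.1

Let $\rho(x,\Theta)\le\varepsilon^{-\eta}$ with $\eta$ small, and write $\mathcal O$ for an error bounded by $C\varepsilon^2(1+\rho(x,\Theta))^C$. In normal coordinates for $I$ at $x$, the first derivatives of $I$ vanish. Bartlett's identities then give

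$$E[\partial_{ij}\log p\;\partial_k\log p]=-\tfrac12T_{ijk},\qquad E\,\partial_{ijk}\log p=\tfrac12T_{ijk}.$$

So, in normal coordinates for $nI$,

$$\log k(z)=Z\cdot z-\tfrac12|z|^2+\varepsilon P(z)+O(\varepsilon^2S(1+|z|)^4),\qquad P(z)=\tfrac12Y[z,z]+\tfrac1{12}T[z,z,z].$$

Here $(Z,Y)$ is $\varepsilon$ times the sum of the centered first and second log likelihood derivatives, and $EY_{ij}Z_k=-\frac12T_{ijk}$.

By (2.2), (2.3), (2.5) and tameness, we may discard the event $S>\varepsilon^{-\eta}$ and the region $|z|>\varepsilon^{-1/4}$. On what remains, $\varepsilon P$ and the remainder are bounded. Expanding the three integrals in (2.4) gives

$$\Gamma_w(k)=V(Z)\Big\{1+\varepsilon\Big(2\langle P\rangle_{1/2}-\langle P\rangle_1-\int P(z)\varphi_1(z-Z)\,dz\Big)\Big\}+S^C\mathcal O.$$

In this formula $V$ and the means use Euclidean Gaussian kernels centered at $Z$.

By tameness these functions of $Z$ have polynomially bounded derivatives, so (2.9) applies. The variable $Y$ enters linearly and is multiplied by $\varepsilon$. It may therefore be replaced by its Gaussian regression on $Z$. We get $\bar\Gamma_w(x)=\int j_w(x,y)\,dy+\mathcal O$, where

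$$j_w(x,y)=\varphi_1(y)V(y)\big\{1+\varepsilon\big(2\langle P_y\rangle_{1/2}-\langle P_y\rangle_1+P_{\rm odd}(y)\big)\big\},$$

$$P_y(z)=-\tfrac14T[z,z,y]+\tfrac1{12}T[z,z,z],$$

and $P_{\rm odd}$ is an odd polynomial that does not depend on $w$.

Now hold the point $y$ fixed and integrate over $x$. Moving the origin of the coordinates and the tensor $T$ from $x$ to $y$ produces an error $\mathcal O$. The integral then averages over a standard normal vector $y$, with $\zeta=z-y$ fixed. Odd polynomials average to zero, and $P_y(y+\zeta)$ averages to

$$-\tfrac12\tau\cdot\zeta+\tfrac14\tau\cdot\zeta+\tfrac1{12}T[\zeta,\zeta,\zeta]=\Pi(\zeta).$$

Hence $\int j_w(x,y)\,dx=J_w(y)+\mathcal O$.

The quantities $\bar\Gamma$, $j$ and $J$ decay faster than any power of the distance from $\Theta$. By tameness, their changes under $w\mapsto w'$ also decay faster than any power of the distance from $B(x_0,R)$. For $\bar\Gamma$ this is the argument in part (i) of Lemma A.3. So the errors $\mathcal O$ need only be integrated over $B(x_0,3R)\cap\{\rho(x,\Theta)\le\varepsilon^{-\eta}\}$. For small $\eta$ this gives (a).

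For (b), the derivative of $\Gamma_{e^{t\psi}w}(k)$ at zero is

$$\Gamma_w(k)\Big\{\frac{w(k^2\psi)}{w(k^2)}-\frac{w(k\psi)}{w(k)}\Big\}.$$

It is unchanged if $\psi$ is replaced by $\psi-\psi(x)$, which is $O(\rho(x,\cdot)/R)$. The same computation therefore gives the derivatives of $j$ and $J$, with errors $\mathcal O/R$. □

### B.2 Two lemmas on tame measures

For tame $w$ and $x\in\Theta$, let $D$ be as defined in (2.7), and put

$$D^*(x)=\varepsilon^2+e^{-\operatorname{dep}(x)}+\int_\Theta e^{-\rho(x,y)}D(y)\,dy.$$

Tameness gives $s\le Ce^{C\rho}$ and $1/s\le Ce^{\rho^2}$. So $D$ and $D^*$ are bounded. Since $m=\int qb\,dy+O(\varepsilon^2m)$, we also have, for any number $\Lambda\asymp m(x)$,

$$c\int_{B(x,3)}\Big(\frac b{m(x)}-1\Big)^2\le D(x)\le C\int e^{-\rho(x,y)^2}\Big(\frac{b(y)}\Lambda-1\Big)^2dy+C\varepsilon^2. \tag{B.1}$$

**Lemma B.1.** *For $x\in\Theta$ and $y\in\Omega$,*

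$$\int_{B(y,1)}\Big(\frac b{m(x)}-1\Big)^2\le Ce^{C\rho(x,y)}D^*(x). \tag{B.2}$$

*There is $\gamma_0\in(0,\frac12]$ such that, for every polynomial $P$ and $t\in[\frac12,2]$,*

$$\Big|\frac1{m(x)}\int P(z)\varphi_t(z)\,w(dz)-\int P\varphi_t\,dz\Big|\le C_PD^*(x)^{\gamma_0}. \tag{B.3}$$

*For $t\ge1$ the exponent may be taken to be $\frac12$. In particular, $|\nabla f|^2+\langle\Pi\rangle_1^2\le CD^*$.*

**Proof.** Suppose first that $\rho(x,y)<\operatorname{dep}(x)-1$. Along a geodesic from $x$ to $y$, choose points $x_i$ in successive unit balls with $D(x_i)\le Ce^{\rho(x,x_i)}D^*(x)$. The first point $x_1$ can be chosen independently of $y$. By (B.1),

$$\Big|\frac{m(x_{i+1})}{m(x_i)}-1\Big|^2\le C\{D(x_i)+D(x_{i+1})\}.$$

Summing along the chain gives (B.2) with $m(x_1)$ in place of $m(x)$. For all other $y$, that bound follows from tameness and the term $e^{-\operatorname{dep}}$ in $D^*$. The relation $m=\int qb\,dy+O(\varepsilon^2m)$ then allows us to replace $m(x_1)$ by $m(x)$.

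For $t\in[1,2]$, the function $P\varphi_t$ is the convolution of $\varphi_{3/4}$ with a polynomial multiple of $\varphi_{t-3/4}$. So (B.2) gives (B.3) with exponent $\frac12$.

By tameness, the difference in (B.3) is holomorphic in $t$ and uniformly bounded on a fixed complex neighborhood of $[\frac12,2]$. Apply the two-constants theorem in this neighborhood slit along $[1,2]$. This gives (B.3) for the remaining $t$. □

**Lemma B.2.** *Let $w_1,w_2$ be tame. Let $0\le\chi\le1$ and $|\nabla\chi|\le\vartheta$, where $\vartheta$ is small and $\vartheta|f_1-f_2|\le1$ on $\Theta\cap\operatorname{supp}\nabla\chi$. Put*

$$g=\chi f_1+(1-\chi)f_2,\qquad w'=e^g\{\chi e^{-f_1}w_1+(1-\chi)e^{-f_2}w_2\}.$$

*Then $w'$ is tame, with a constant independent of $\chi$, and on $\Theta$,*

$$D'\le C\{D_1^*+D_2^*+\vartheta^2(1+|f_1-f_2|^2)\}. \tag{B.4}$$

**Proof.** The function $g$ has bounded gradient on $\Theta$, and the measure in braces gives mass of order one to balls of radius $C_0$. So $w'$ is tame and $m'\asymp e^g$ on $\Theta$.

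Let $E^2$ be the right side of (B.4) at $x$. By Lemma B.1, the functions $\chi$ and $g-f_i$ change by at most $Ce^{C\rho}E$ over a distance $\rho$ from $x$. They also change by at most $C\rho$. Therefore

$$e^{-g(x)}b'(y)=\chi(x)\frac{b_1(y)}{m_1(x)}+(1-\chi(x))\frac{b_2(y)}{m_2(x)}+O(e^{C\rho(x,y)}E).$$

Now apply (B.1) and (B.2). □

The measure $w'$ equals $w_1$ where $\chi=1$ and $w_2$ where $\chi=0$. Inside either region, $V'$ and $D'$ agree with the corresponding quantities for $w_i$, up to an error exponentially small in the distance to the edge of that region.

### B.3 Proof of Proposition 3.2

Write $B_R=B(x,R)$, and suppose that $B_{10R}\subset\Theta$. Let $w'$ be tame and equal to the maximizer $w$ outside $B_{2R}$. By (2.6) and (2.7),

$$\int(V'-V)=\int_{B_{3R}}(D-D')+O(R^{d-2}).$$

Since $\Pi$ is odd, $\Pi\varphi_{1/2}$ is the divergence of a polynomial vector field times $\varphi_{1/2}$. So $a\langle\Pi\rangle_{1/2}=\operatorname{div}\Xi+O(\varepsilon m)$, where the vector field $\Xi$ is a Gaussian average of $w$ and $|\Xi|\le Cm$. By Lemma B.1,

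$$J_w=V+2\varepsilon\operatorname{div}(\Xi/m)+O(\varepsilon\sqrt{D^*}).$$

The integrals over $B_{3R}$ of the divergence terms for $w$ and $w'$ agree up to an exponentially small error. So maximality and Proposition 3.1(a) give

$$\int_{B_{3R}}(D-D')\le C\varepsilon\int_{B_{3R}}\big(\sqrt{D^*}+\sqrt{D'^*}\big)+CR^{d-2}. \tag{B.5}$$

Divide $B_{2R}\setminus B_R$ into $N$ annuli of equal width. For each annulus apply Lemma B.2 with $w_2=w$ and $w_1=e^{\bar f}\lambda|_\Theta$, where $\bar f$ is the mean of $f$ on $B_{4R}$. Let $\chi$ fall from 1 to 0 across the middle third of the annulus. By Theorem 2.1, $|f-\bar f|\le CR^{3/5}$ on $B_{4R}$. So the lemma applies once $R$ exceeds a constant depending on $N$.

Apart from exponentially small errors, $D'=O(\varepsilon^2)$ in the ball enclosed by the annulus, and $D'=D$ beyond the annulus. On the annulus we use (B.4). Average (B.5) over the $N$ choices, and use $\varepsilon\sqrt{D^*}\le D^*/N+N\varepsilon^2$. With $h_R=1+\min(h,R^{3/5})$, we obtain

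$$\operatorname*{avg}_{B_R}D\le\frac CN\operatorname*{avg}_{B_{4R}}D+C_N\frac{h_R^2}{R^2}, \tag{B.6}$$

where $C$ does not depend on $N$. Since $D$ is bounded, (B.6) also holds for smaller $R$.

Let $M$ be the supremum of $R^2h_R^{-2}\operatorname{avg}_{B(x,R)}D$ over balls with $B(x,10R)\subset\Theta$. It is finite for each $n$. A bounded number of such balls of radius $R/2$ cover $B_{4R}$, so $M\le CM/N+C_N$. Taking $N$ large gives $M\le C$. Hence

$$\operatorname*{avg}_{B(x,R)}D^*\le Ch_R^2R^{-2}\qquad\text{if }R\ge1\text{ and }B(x,20R)\subset\Theta. \tag{B.7}$$

Lemma B.1 and Jensen's inequality now give the proposition, with $\gamma=4\gamma_0/5$. □

### B.4 Proof of Proposition 3.3

There is nothing to prove if $d=1$. Take any sequence of boundary points, and use coordinates $(t,z')$ centered at them, where $t$ is the depth. Normalize the maximizers so that $m=1$ at the origin.

By tameness, a subsequence converges vaguely to a tame measure $w$ on the Euclidean half-space $\{t\ge0\}$. The Gaussian quantities and their derivatives converge locally uniformly. The limit satisfies (B.7) with $h$ bounded. Since $f$ is Lipschitz and has bounded mean oscillation, on the half-space we also have

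$$|f(x)-f(y)|\le C\log(2+|x-y|). \tag{B.8}$$

Let $Q\subset\mathbb R^{d-1}$ be the centered cube of side $\ell^3$. We shall prove, uniformly over these limits, that for large $\ell$

$$\int_{[-\ell_0,\ell_0]\times Q}|\nabla'f|^2\le C_{\ell_0}|Q|\,\frac{\log^2\ell}\ell. \tag{B.9}$$

The proposition follows by covering the strip with such boxes and letting $n$, and then $\ell$, increase.

*Tangentially uniform measures.* For $y'\in\mathbb R^{d-1}$ define a measure on $[0,\infty)$ by

$$w_{y'}(dt)=\int\varphi_{3/4}(y'-z')\,w(dt,dz').$$

The product $w_{y'}(dt)\,dz'$ is tame. Denote its Gaussian quantities by $m_{y'}(t)$, $V_{y'}(t)$ and so on. For fixed $t$ put

$$\tilde s=\frac{m_{y'}(t)}{m(t,x')},\qquad\tilde\kappa=\varphi_{1/4}(x'-y')\frac{a(t,x')}{m_{y'}(t)},\qquad\tilde D(t,x')=\int\tilde\kappa(1-\tilde s)^2dy'.$$

The computation of (2.6) in the tangential variables gives

$$\int\tilde\kappa\,dx'=V_{y'}(t),\qquad V+\tilde D=\int\tilde\kappa\,dy'.$$

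With $t_-=\max(-t,0)$, tameness gives $\tilde s^{\pm1}\le Ce^{C(t_-+|x'-y'|)}$. Together with (3.1), this yields

$$\int_Q\tilde D(t,x')\,dx'=\int_QV_{y'}(t)\,dy'-\int_QV(t,x')\,dx'+O(e^{-t_-}|Q|/\ell^3). \tag{B.10}$$

Also $\nabla'f=4\int(y'-x')\varphi_{1/4}(x'-y')(\tilde s-1)\,dy'$. By the Cauchy–Schwarz inequality,

$$|\nabla'f|^2\le C_{\ell_0}\tilde D\qquad\text{for }t\ge-\ell_0. \tag{B.11}$$

*The competitor.* For $y'\in Q$ apply Lemma B.2 with $w_1=w_{y'}(dt)\,dz'$ and $w_2=w$. Take $\chi=1$ on $\{t\le\ell\}\times Q$, and let it fall to zero at distance $\ell$ from that set. By (B.8), $|f_1-f_2|\le C\log\ell$ within distance $C\ell^3$ of the origin, so the lemma applies.

The resulting $w'$ has a simple form. It is obtained by multiplying $w$ by a continuous function equal to 1 outside a compact set, and adding a compactly supported measure. The same operation can be applied to the maximizers. Proposition 3.1(a), with $R\to\infty$ slowly, then gives

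$$\int(V'-V)\le0. \tag{B.12}$$

Let $\zeta(t)$ rise smoothly from 0 at $\ell/4$ to 1 at $\ell/2$, with $j$th derivative $O(\ell^{-j})$. The points with $|t|\le3\ell$ and $z'$ within $2\ell$ of $\partial Q$ have volume $O(|Q|/\ell)$. By the remark after Lemma B.2 and by (B.10),

$$\operatorname*{avg}_{y'\in Q}\int(1-\zeta)(V'-V)=\int_{\mathbb R\times Q}(1-\zeta)\tilde D+O(|Q|/\ell). \tag{B.13}$$

For the remaining part, (2.6)–(2.8) and Taylor's formula give

$$\begin{aligned}\int\zeta\,(V'+D'-V-D)&=\iint\{\zeta(x)-\zeta(y)\}(\kappa'-\kappa)\,dx\,dy\\&=\frac14\int\partial_t\zeta\;\partial_t\log\frac{b'}b+O(|Q|/\ell).\end{aligned}$$

Since $|\log(b'/b)|\le C\log\ell$, an integration by parts bounds this by $C|Q|\log\ell/\ell$. As $D\ge0$, it follows that

$$\int\zeta(V'-V)\ge-\int_{[\ell/4,3\ell]\times Q}D'-C|Q|\frac{\log\ell}\ell. \tag{B.14}$$

We estimate $D'$ by (B.4). Its last term contributes $O(|Q|\log^2\ell/\ell)$. By (B.7), the term $D_2^*$ contributes $O(|Q|/\ell)$.

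For $D_1^*$, note that $b_{y'}(t)=b(t,y')$. By (B.1) and (B.2), the average of $D_{y'}(t)$ over $y'$ in a unit cube centered at $x'$ is at most $CD^*(t,x')$. So, on average over $y'\in Q$, the term $D_1^*$ also contributes $O(|Q|/\ell)$.

Combining (B.12)–(B.14) gives

$$\int_{\mathbb R\times Q}(1-\zeta)\tilde D\le C|Q|\frac{\log^2\ell}\ell.$$

With (B.11), this proves (B.9). □
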